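\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\Gn}{\mathbb{G}_n}

\begin{document}

\title{Kernel conditional estimators as generalized functions: exact conditions for the root-$n$ limit and a universal bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel estimators of conditional distributions and conditional moments are studied as generalized functions, assuming only that the conditioning variables have continuous marginals. Zinde-Walsh (2013) states that these estimators have a root-$n$ Gaussian limit for every such distribution. We show that no deterministic bandwidth achieves this with a nonnegative kernel, and we find the exact conditions. The limit holds for all joint laws with given marginals if and only if $nh^{4}\to0$ and the second differences of the marginal distribution functions at scale $h$, multiplied by $\sqrt n$, are locally uniformly integrable (conditional distribution) or locally bounded in mean square (conditional moments). For $h=cn^{-\alpha}$ with $\alpha>1/2$ the condition concerns only the mass of small intervals and is exact for kernels of every order. A data-driven bandwidth is then shown to give the Gaussian limit for every distribution with continuous marginals. Convergence is uniform over balls of test functions and over the argument of the conditional distribution.
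\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random vector in $R^{d}\times R^{d_y}$ with law $P$. Denote by $F_j$ and $\mu_j$ the distribution function and the law of the component $X^{j}$. Put $\bF(x)=(F_1(x_1),\dots,F_d(x_d))$ and $U=\bF(X)$. The conditional moment $m_g(x)=E[g(Y)\mid X=x]$ is determined only almost everywhere, but it defines a generalized function
\begin{equation}
(m_g,\psi)=E[g(Y)\psi(U)]  \label{target}
\end{equation}
on the space $D(W)$ of infinitely differentiable functions with compact support in $W=(0,1)^{d}$. Test functions are extended by zero outside $W$. The choice $g=1\{\cdot\le y\}$ gives the conditional distribution function $F_{y|x}$.

Take a random sample $\{(X_i,Y_i)\}_{i=1}^{n}$, a kernel $K$ and a vector of positive bandwidths $h=(h_1,\dots,h_d)$. Products and ratios of vectors are componentwise.

\medskip
\textbf{Assumption 1 (kernel).} \textit{$K$ is bounded and measurable, vanishes outside $[-1,1]^{d}$, and $\int K=1$.}

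\textbf{Assumption 2.} \textit{$F_1,\dots,F_d$ are continuous.}
\medskip

Let $K_j$ be the $j$th marginal of $K$, and $F_{nj}$ the empirical distribution function of the $j$th component. The density estimator $\hat f(x)=(n\prod h_j)^{-1}\sum_iK((X_i-x)/h)$ has marginal distribution functions $\hat F_j(z)=\int F_{nj}(z+h_jw)K_j(w)dw$, which we collect in $\hat\bF$. The Nadaraya--Watson estimator $\hat m_g$ acts on a test function as $\int\hat m_g\,\psi(\hat\bF)\hat f\,dx$. Its denominator cancels, leaving
\begin{equation}
(\hat m_g,\psi)=\frac1n\sum_{i=1}^{n}g(Y_i)\int\psi\big(\hat\bF(X_i-hw)\big)K(w)dw.  \label{est}
\end{equation}
Up to integration by parts, (\ref{target}) and (\ref{est}) are the functionals of Zinde-Walsh (2013). For $F_{y|x}$ we use her version without smoothing in $y$.

For which distributions and bandwidths does $\sqrt n(\hat m_g-m_g)$ have a centered Gaussian limit?

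Theorems 3 and 4 of Zinde-Walsh (2013) state that Assumption 2 suffices when $h=cn^{-\alpha}$, with a second moment in the case of the conditional mean. They are printed with $\alpha<1/4$, while the proofs use $\alpha>1/4$. The proofs take the effect of smoothing to be $O_p(h^{2})$. However, the function that is smoothed is $\psi\circ\bF$, which may be as rough as $\bF$. The following example, verified in the Appendix, shows that the statement fails under both readings.

\medskip
Example. \textit{Let $d=1$, $K\ge0$, $Y=X$ and $F_1(x)=(1+\sgn(x)|x|^{\beta})/2$ on $[-1,1]$, with $0<\beta<1$. Take $y=0$ and $\psi'(1/2)\ne0$. There is a constant $b>0$ such that, as $h\to0$,}
\[
(\hat F_{y|x}-F_{y|x},\psi)=b\,\psi'(1/2)h^{2\beta}(1+o(1))+O_p(n^{-1/2}).
\]
\textit{For any $\alpha>0$, the choice $\beta<1/(4\alpha)$ makes $\sqrt n$ times the error diverge.}
\medskip

This paper gives the exact conditions, and then obtains the distribution-free limit by choosing the bandwidth from the data. Section 2 shows that the random part of the error has the same Gaussian limit for every bandwidth sequence. The convergence holds in a norm, and not only for finitely many test functions at a time. Section 3 contains the main result: a necessary and sufficient condition, free of the kernel, for the limit to hold around the true conditional distribution or moment. Section 4 constructs a bandwidth that works under Assumption 2 alone.

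Without smoothing, (\ref{est}) becomes a rank statistic of the type studied by Ruymgaart, Shorack and van Zwet (1972). Radulovi\'{c}, Wegkamp and Zhao (2017) prove uniform limit theorems for such statistics with smooth index functions and an arbitrary copula, and the linearization in section 2 is of this classical kind. Tuvaandorj and Zinde-Walsh (2014) carry the generalized function approach to dependent data and also propose an unsmoothed estimator. The separation of a smoothed process into a random part and a bias follows van der Vaart (1994) and Gin\'{e} and Nickl (2008). In that literature, and for the smoothed copula in Fermanian, Radulovi\'{c} and Wegkamp (2004), the bias is assumed negligible or bounded under sufficient smoothness conditions. For singular regressors, Kankanala and Zinde-Walsh (2024) treat specification tests and Schafgans and Zinde-Walsh (2026) prove pointwise normality at nonparametric rates. To our knowledge, neither the characterization in section 3 nor the result of section 4 has appeared before.

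The main step toward necessity is an inequality that bounds second differences of a distribution function by its smoothing error at a single bandwidth. In translation invariant norms such bounds are known as strong converse inequalities (Ditzian and Ivanov, 1993), and can be obtained by dividing Fourier transforms, as in Shapiro (1968). Here the norm is taken with respect to the distribution itself, which may be singular to its own translates. Lemma 2 in the Appendix supplies the substitute for translation invariance.

\section{Gaussian limit process for the kernel estimator with an arbitrary bandwidth}

Conditional distributions and moments are treated together by letting $g$ range over a class $\mathcal G$.

\medskip
\textbf{Assumption 3.} \textit{One of the following cases holds.}

\textit{(D) $\mathcal G=\{1\{\cdot\le y\}:y\in R^{d_y}\}$.}

\textit{(M) $\mathcal G$ is a finite set of measurable functions with $E[g(Y)^{2}1\{U\in S\}]<\infty$ for every compact $S\subset W$.}
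\medskip

For $g(y)=y$, case (M) is the moment condition of Zinde-Walsh (2013). No differentiability of $g$ is required.

Let $r=\max(2,\lfloor d/2\rfloor+1)$. For compact $S\subset W$, let $\Psi_S$ be the set of $r$ times continuously differentiable functions supported in $S$ whose derivatives of orders $0,\dots,r$ are bounded by one in absolute value. Each element of $D(W)$ is a multiple of an element of some $\Psi_S$. Write $P_n$ for the empirical measure, $\Gn=\sqrt n(P_n-P)$, and $\rightsquigarrow$ for weak convergence in the space $\ell^{\infty}(\mathcal G\times\Psi_S)$ with the supremum norm. Outer probability is used where needed.

Let $\bF_h$ have components $F_{j,h}(z)=\int F_j(z+h_jw)K_j(w)dw$, and define
\begin{gather*}
\psi_h(x)=\int\psi(\bF_h(x-hw))K(w)dw,\qquad (m_{g,h},\psi)=E[g(Y)\psi_h(X)],\\
\xi_{g,\psi}(x,y)=g(y)\psi(\bF(x))+\sum_{j=1}^{d}E\big[g(Y)\,\partial_j\psi(U)\,1\{x_j\le X^{j}\}\big].
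\end{gather*}

\textbf{Theorem 1.} \textit{Let Assumptions 1--3 hold and let $h=h_n\to0$ be deterministic. For every compact $S\subset W$, uniformly on $\mathcal G\times\Psi_S$,}
\[
\sqrt n(\hat m_g-m_{g,h},\psi)=\Gn\xi_{g,\psi}+o_p(1).
\]
\textit{This process converges weakly to a tight centered Gaussian process $Q$ with covariance functional $cov(\xi_{g_1,\psi_1},\xi_{g_2,\psi_2})$.}

Proof. In the Appendix.
\medskip

The theorem places no lower bound on $h_n$, and $Q$ does not depend on the kernel. It remains to decide when $m_{g,h}$ can be replaced by $m_g$.

\section{Exact conditions for the root-$n$ limit of conditional distribution and conditional moment estimators}

Fix the kernel and the marginals $F_1,\dots,F_d$. Call a deterministic sequence $h_n\to0$ \textit{admissible} in case (D), or in case (M), if $\sqrt n(\hat m_g-m_g,\psi)$ has a centered, possibly degenerate, normal limit for every law $P$ with these marginals, every $g$ allowed in that case and every $\psi\in D(W)$. As in Zinde-Walsh (2013), nothing is assumed about the dependence among the variables.

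Let $\Omega_j$ be the open interval $\{0<F_j<1\}$, and put
\[
\Delta_t^{2}F_j(x)=F_j(x+t)-2F_j(x)+F_j(x-t),\qquad N_{j,t}(x)=\mu_j[x-t,x+t].
\]
The following conditions are understood to hold for every $j$ and every compact interval $B\subset\Omega_j$.

\begin{itemize}
\item[(C0)] $nh_{nj}^{4}\to0$.
\item[(C1)] The family $\{\sqrt n\,1_B\Delta_t^{2}F_j:\ n\ge1,\ 0<t\le2h_{nj}\}$ is uniformly integrable under $\mu_j$.
\item[(C2)] The same family is bounded in $L_2(\mu_j)$.
\end{itemize}

\textbf{Theorem 2.} \textit{Let Assumptions 1--3 hold and let $h_n\to0$ be deterministic.}

\textit{(a) Suppose that (C0) and (C1) hold in case (D), or (C0) and (C2) in case (M). Then for every compact $S\subset W$}
\begin{equation}
\sqrt n(\hat m_g-m_g,\psi)\rightsquigarrow Q\quad\text{in }\ell^{\infty}(\mathcal G\times\Psi_S).  \label{clt}
\end{equation}

\textit{(b) Let $K\ge0$. Then $h_n$ is admissible in case (D) if and only if (C0) and (C1) hold. It is admissible in case (M) if and only if (C0) and (C2) hold.}

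Proof. In the Appendix.
\medskip

The conditions involve only the univariate marginals. They do not become more demanding as $d$ grows, and the joint law of $X$ may be singular. All nonnegative kernels have the same admissible sequences.

\medskip
\textbf{Corollary.} \textit{Let $K\ge0$. For every deterministic sequence $h_n\to0$ there is an absolutely continuous $F_1$ for which $h_n$ is admissible in neither case.}

Proof. Put $n_k=16^{k}$. Let $\mu_1$ be the mixture, with weights $2^{-k}$, $k\ge1$, of the uniform laws on $[-h_{n_k1},h_{n_k1}]$. Then $F_1(0)=1/2$, and $\sqrt n\,N_{1,2h_{n1}}(0)^{2}\ge1$ for $n=n_k$. By (\ref{small}) in the Appendix, (C0) and (C1) force this quantity to tend to zero. Also, (C2) implies (C1). $\blacksquare$
\medskip

For bandwidths that are powers of $n$ the conditions simplify.

\medskip
\textbf{Theorem 3.} \textit{Let Assumptions 1 and 2 hold, $h_{nj}=c_jn^{-\alpha}$ with $c_j,\alpha>0$, and $s=1/(2\alpha)$.}

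\textit{(a) Let $K\ge0$. The sequence is admissible in case (D), respectively (M), if and only if $\alpha>1/4$ and, for all $j$ and compact intervals $B\subset\Omega_j$, the family $\{t^{-s}1_B\Delta_t^{2}F_j:0<t\le1\}$ is uniformly integrable under $\mu_j$, respectively bounded in $L_2(\mu_j)$. If the sequence is admissible in either case and $\alpha<1/2$, then every $F_j$ is absolutely continuous.}

\textit{(b) Let $\alpha>1/2$, with no sign restriction on $K$. The sequence is admissible in case (D), respectively (M), if and only if, for all such $j$ and $B$, the family $\{t^{-s}1_BN_{j,t}:0<t\le1\}$ is uniformly integrable under $\mu_j$, respectively bounded in $L_2(\mu_j)$.}

Proof. In the Appendix.
\medskip

\textbf{Remark 1.} If the marginals have locally bounded densities, every $\alpha\ge1/2$ is admissible. If the densities are locally Lipschitz on the $\Omega_j$, every $\alpha>1/4$ is. For the Cantor distribution, $N_t$ is of exact order $t^{\ln2/\ln3}$ uniformly on the support. With a nonnegative kernel, the admissible exponents in both cases are therefore exactly
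\[
\alpha\ge\ln3/\ln4\approx0.79 .
\]
Here part (b) decides all $\alpha>1/2$, and the condition in (a) only becomes stronger as $\alpha$ decreases. By (b), no higher order kernel makes an exponent in $(1/2,\ln3/\ln4)$ admissible.

\section{Limit properties of the kernel estimator with a data-driven bandwidth}

By the Corollary, a bandwidth that works for all distributions has to depend on the sample. Let $\hat U_i^{j}=F_{nj}(X_i^{j})-1/(2n)$ and fix a trimming level $\varepsilon\in[0,1/2)$. For a scalar $h$, with $\hat F_j$ computed at that bandwidth, put
\[
\Gamma_j(h)=\sum_{i:\ \varepsilon\le\hat U_i^{j}\le1-\varepsilon}\Big(\int\hat F_j(X_i^{j}-hw)K_j(w)dw-\hat U_i^{j}\Big)^{2}.
\]
With $b_n=n^{-1/4}/\ln n$, $n\ge2$, define
\begin{equation}
\hat h_j=\max\{h\in\{b_n,b_n/2,b_n/4,\dots\}:\ \Gamma_j(h)\le1\}.  \label{rule}
\end{equation}
The maximum exists almost surely, because $\Gamma_j(h)=0$ once $2h$ is below the smallest spacing of the $X_i^{j}$. Smoothing as much as a given distance from the empirical distribution permits is known as the discrepancy principle; see Mildenberger (2011) for its use in density estimation. The discrepancy in (\ref{rule}) is chosen to match condition (C2).

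\medskip
\textbf{Theorem 4.} \textit{Let Assumptions 1--3 hold, let $K\ge0$, and compute (\ref{est}) with the bandwidths (\ref{rule}).}

\textit{(a) The limit (\ref{clt}) holds for every compact $S\subset(\varepsilon,1-\varepsilon)^{d}$. In particular, with $\varepsilon=0$ it holds on all of $D(W)$, for every distribution with continuous marginals.}

\textit{(b) Let $\varepsilon>0$. If $h_{nj}=c_jn^{-\alpha}$ is admissible in case (M), then $n^{-\alpha}/\hat h_j=O_p(1)$ for every $j$.}

Proof. In the Appendix.
\medskip

\textbf{Remark 2.} A conclusion like (a) could be obtained by making the bandwidth so small that no smoothing takes place. Part (b) shows that the trimmed rule does not do this. In order of magnitude it smooths at least as much as every admissible power of $n$, without knowledge of the marginals.

\section{Conclusion and further questions}

The root-$n$ Gaussian limit of kernel conditional estimators in generalized functions depends on the distribution of the conditioning variables. For nonnegative kernels and arbitrary deterministic bandwidths, second differences of the marginals describe this dependence exactly. A bandwidth selected from the data removes the restriction.

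For kernels that change sign we have proved sufficiency in general, but necessity only for $h=cn^{-\alpha}$ with $\alpha>1/2$. The exact condition for such kernels with larger bandwidths is not determined here. Necessity refers to all joint laws with given marginals, and a particular joint law may have a smaller bias. Dependent samples and marginals with atoms are not covered.

\section{Appendix}

\textbf{Proof of Theorem 1.}

Each $F_j$ is uniformly continuous. Hence $\bF_h(x-hw)-\bF(x)\to0$ uniformly in $x$ and $w\in[-1,1]^{d}$, and $\hat\bF(X_i-hw)-U_i\to_p0$ uniformly in $i$ and $w$. The latter also holds for random bandwidths bounded by $b_n$. In case (M), take a compact $S'\subset W$ whose interior contains $S$. Replacing $g(Y)$ by $g(Y)1\{U\in S'\}$ then changes none of the functionals, with probability tending to one. So here and in later proofs we may assume that $\mathcal G$ has a square integrable envelope $\bar g$.

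We use the following standard facts. The supremum norm entropy of $\Psi_S$ at radius $u$ is $O(u^{-d/r})$. A uniformly bounded class of monotone functions on $R$ has $L_2$ bracketing entropy $O(1/u)$ (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.7.5). For a class with envelope $H$ and $L_2(P)$ bracketing numbers $N_{[\,]}(u)$,
\begin{equation}
E\sup_f|\Gn f|\le C\int_0^{\|H\|_2}\sqrt{1+\ln N_{[\,]}(u)}\,du,  \label{max}
\end{equation}
and the class is Donsker if the integral is finite (van der Vaart, 1998, Corollary 19.35 and Theorem 19.5).

The bracketing numbers of $\mathcal G$ grow at most polynomially. So the classes $\{g\,\psi\circ\bF\}$ and $\{g(\psi_h-\psi\circ\bF)\}$ have bracketing entropy $O(u^{-d/r})$, uniformly in $h$, and $d/r<2$. The second class has envelope $o(1)\bar g$, so by (\ref{max})
\begin{equation}
\sup_{g,\psi}|\Gn[g(\psi_h-\psi\circ\bF)]|\to_p0.  \label{equi}
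\end{equation}
Each remaining term of $\xi_{g,\psi}$ is a difference of two monotone functions of $x_j$ bounded by $E\bar g$. Thus $\{\xi_{g,\psi}\}$ is Donsker. The functions $\partial_j\psi$ are uniformly bounded and uniformly Lipschitz, so the class
\[
\mathcal H_j=\{g(Y)\partial_j\psi(U):g\in\mathcal G,\ \psi\in\Psi_S\}
\]
has finite $L_2(P)$ bracketing numbers.

Let $e_{nj}=\sqrt n(F_{nj}-F_j)$. This is a uniform empirical process composed with $F_j$. Its supremum is therefore $O_p(1)$, and its largest oscillation over distances at most $2h_j$ is $o_p(1)$. Consequently, uniformly in $i$ and $w$,
\[
\sqrt n(\hat F_j-F_{j,h})(X_i^{j}-h_jw_j)=e_{nj}(X_i^{j})+o_p(1).
\]
The mean value theorem in (\ref{est}) now gives, uniformly in $g$ and $\psi$,
\begin{equation}
\sqrt n(\hat m_g-m_{g,h},\psi)=\Gn[g\psi_h]+\sum_jP_n[g\,\partial_j\psi(U)\,e_{nj}(X^{j})]+o_p(1).  \label{lin}
\end{equation}

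Given $u>0$, partition $R$ into finitely many intervals $I$ such that, for large $n$ and with probability at least $1-u$, the oscillation of $e_{nj}$ on each of them is at most $u$. On this event, for $\phi\in\mathcal H_j$,
\[
|(P_n-P)[\phi\,e_{nj}]|\le u(P_n+P)\bar g+\|e_{nj}\|_\infty\sum_I|(P_n-P)[\phi\,1_I(X^{j})]| .
\]
The sum tends to zero uniformly in $\phi$, since the bracketing numbers are finite. So $P_n$ may be replaced by $P$ in the sum in (\ref{lin}). By Fubini's theorem its $j$th term then equals $\Gn$ applied to the $j$th term of the sum in $\xi_{g,\psi}$. Together with (\ref{equi}) this proves the theorem. $\blacksquare$

Since $\sqrt n(\hat U_i^{j}-U_i^{j})=e_{nj}(X_i^{j})-1/(2\sqrt n)$, the same argument gives, uniformly,
\begin{equation}
\sqrt n\Big(\frac1n\sum_ig(Y_i)\psi(\hat U_i)-(m_g,\psi)\Big)=\Gn\xi_{g,\psi}+o_p(1).  \label{rank}
\end{equation}

\bigskip
\textbf{Univariate notation and three lemmas.}

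When one component is considered we drop the index $j$. Thus $F,\mu,\Omega,N_t,h$ and $K$ are univariate. Put
\[
L(u)=\int K(w)K(w+u)dw,\qquad A(u)=\int_u^{\infty}L(v)dv .
\]
The function $L$ is continuous and even, vanishes outside $[-2,2]$, and has $\int L=1$ and $L(0)>0$. Also $A(0)=1/2$. For any probability measure $\mu$, possibly with atoms, define
\[
a_h(x)=\int\sgn(z-x)A\Big(\frac{|z-x|}h\Big)d\mu(z),\qquad
J_h(x)=\iint_{u\le x<z}A\Big(\frac{z-u}h\Big)d\mu(u)d\mu(z).
\]
When $a_h$ is integrated over $(-\infty,x]$, pairs with both points in that set cancel by antisymmetry. Hence
\begin{equation}
J_h(x)=\int_{(-\infty,x]}a_h\,d\mu,\qquad |J_h(x)|\le\tfrac14\sup_{u\ge0}|A(u)|\,N_{2h}(x)^{2}.  \label{flux}
\end{equation}
Let $G_h(x)=\int F(x+hu)L(u)du$, which equals $\int F_h(x-hw)K(w)dw$. By Fubini's theorem, $a_h(x)=G_h(x)-F(x)+\frac12\mu\{x\}$ and $G_h'(x)=h^{-1}\int L((x-z)/h)d\mu(z)$. In particular, for continuous $F$,
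\begin{equation}
a_h=G_h-F=\int_0^{2}\Delta_{hu}^{2}F\;L(u)du.  \label{second}
\end{equation}

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\Phi(0)=0$. We use the Orlicz norm
\[
\|f\|_B=\inf\Big\{\kappa>0:\int_B\Phi(|f|/\kappa)d\mu\le1\Big\}.
\]
The choice $\Phi(u)=u^{2}$ gives the $L_2$ norm. By the de la Vall\'{e}e Poussin theorem, a family is uniformly integrable if and only if it is bounded in such a norm for some $\Phi$ with $\Phi(u)/u\to\infty$. Note that $c\Phi(u)\le\Phi(cu)$ for $c\ge1$. Write $B^{\delta}$ for the closed $\delta$-neighborhood of an interval $B$. For $0<u<1/2$ put $B(u)=\{x:u\le F(x)\le1-u\}$. These compact intervals exhaust $\Omega$.

In Lemmas 1--3 we assume $K\ge0$, so that $L\ge0$ and $0\le A\le1/2$ on $[0,\infty)$. The positive constants $c,C,\gamma$ in these lemmas depend only on $K$. Fix a positive integer $q$ such that
\begin{equation}
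A(1/q)\ge\tfrac14,\qquad \inf_{|u|\le2/q}L(u)\ge\tfrac12L(0),\qquad \sup_{|u|\le1/q}\int|K(w+u)-K(w)|dw\le\tfrac12 .  \label{q}
\end{equation}

\textbf{Lemma 1.} \textit{Let $\mu$ be a probability measure whose atoms have mass at most $p_0$. For all $x$ and all $\delta\ge3h$,}
\[
N_{2h}(x)^{2}\le C\Big(p_0^{2}+\int_{[x-\delta,x+\delta]}|a_h|d\mu+\frac{h^{2}}{\delta^{2}}\Big).
\]

Proof. Let $V=[x-\delta,x+\delta]$. Since $\int N_{2h}(z)dz=4h$, some point of $V$ has $N_{2h}\le2h/\delta$. By (\ref{flux}),
\[
\sup_VJ_h\le\int_V|a_h|d\mu+h^{2}/\delta^{2}.
\]
For an interval $(u,v]$ of length $h/q$ there is $z\in[u,v]$ with $|\mu(u,z]-\mu(z,v]|\le p_0$. By (\ref{q}),
\begin{equation}
J_h(z)\ge\tfrac14\,\mu(u,z]\,\mu(z,v]\ge\tfrac1{16}\big(\mu(u,v]^{2}-p_0^{2}\big).  \label{median}
\end{equation}
It remains to cover $[x-2h,x+2h]$ by $4q+1$ such intervals with closures in $V$. $\blacksquare$

\medskip
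\textbf{Lemma 2.} \textit{Let $F$ be continuous. For every $\Phi$, every interval $B$, $h>0$ and $t\in R$,}
\[
\|a_h(\cdot+t)\|_B\le C(1+|t|/h)^{2}\,\|a_h\|_{B^{|t|+7h}} .
\]

Proof. Rescale so that $h=1$, and write $a,G,J$ for $a_1,G_1,J_1$. We first note the following property.

\begin{quote}
($*$) If $0<\lambda\le|a(z)|$, there is an interval with endpoint $z$, of length at most $2$ and mass $\lambda/2$, on which $|a|\ge\lambda/2$.
\end{quote}

Indeed, if $a(z)\ge\lambda$, then $\mu[z,z+2]\ge2\lambda$, so $\mu[z,z_1]=\lambda/2$ for some $z_1\le z+2$. As $G$ is nondecreasing, $a=G-F\ge a(z)-\lambda/2$ on $[z,z_1]$. If $a(z)\le-\lambda$, argue to the left of $z$. Taking $\lambda=|a(z)|$ gives
\begin{equation}
a(z)^{2}\le4\int_{z-2}^{z+2}|a|d\mu.  \label{sup}
\end{equation}

Fix $I=[k,k+1]$ with $k$ an integer. Put $T_0=I^{\lceil|t|\rceil}$, $T=T_0^{5}$ and $\tau=1+|t|$. We claim that
\begin{equation}
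\int_I\Phi(|a(x+t)|)d\mu(x)\le\int_T\Phi(C\tau|a|)d\mu.  \label{local}
\end{equation}
Call the intervals $[l/q,(l+1)/q]$, $l$ an integer, cells. Let $p$ be the largest mass of a cell in $T$; we may assume $p>0$. Then $\mu(T)\le C\tau p$, and on $T_0$ we have $|a|\le Cp$ and $G'\le Cp$. Let $\eta\in(0,1/32]$ be a constant, depending only on $K$, that is chosen below.

\textit{Case 1: $\int_T|a|d\mu\ge\eta p^{2}$.} The $\mu$-average of $|a|$ over $T$ is at least $\eta p/(C\tau)$. So for $x\in I$, $|a(x+t)|$ is at most $C\tau$ times this average. Jensen's inequality and $\mu(I)\le\mu(T)$ give (\ref{local}).

\textit{Case 2: $\int_T|a|d\mu<\eta p^{2}$.} We first show that
\begin{equation}
cp\le G'\le Cp\quad\text{on }T_0.  \label{flat}
\end{equation}
By (\ref{median}), $J\ge p^{2}/16$ at some point of a cell of mass $p$ in $T$. By (\ref{flux}), $J\ge p^{2}/32$ throughout $T$, and hence $N_2\ge p/2$ throughout $T$.

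Let $z\in T_0$, and cover $[z-2,z+2]$ by $4q+1$ consecutive cells inside $[z-3,z+3]$. One of them has mass at least $p/(8q+2)$. On all of them $|a|\le2\sqrt\eta\,p$, by (\ref{sup}). If $V,V'$ are adjacent cells among these, then $G'\ge L(0)\mu(V)/2$ on $V'$ by (\ref{q}). Since $F=G-a$,
\[
\mu(V')\ge\theta\mu(V)-4\sqrt\eta\,p,\qquad\theta=L(0)/(2q)\le1 .
\]
After at most $4q$ steps we find that a cell containing $z$ has mass at least
\[
\Big(\frac{\theta^{4q}}{8q+2}-16q\sqrt\eta\Big)p .
\]
Choose $\eta$ so that the bracket is positive. Then $G'(z)\ge cp$ by (\ref{q}), which proves (\ref{flat}).

For $\lambda$ an integer power of $2$ and $l$ an integer, put
\begin{align*}
E_\lambda&=\{x\in I:\ |a(x)|\le\lambda<|a(x+t)|\le2\lambda\},\\
E_{\lambda,l}&=\{x\in E_\lambda:\ l\lambda\le F(x+t)<(l+1)\lambda\}.
\end{align*}
If $x<x'$ belong to $E_{\lambda,l}$, then $G(x'+t)-G(x+t)\le5\lambda$. By (\ref{flat}), $G(x')-G(x)\le C\lambda$, and so $F(x')-F(x)\le(C+2)\lambda$. As $F$ is continuous, $\mu(E_{\lambda,l})\le(C+2)\lambda$.

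For each nonempty $E_{\lambda,l}$, pick a point $x$ in it and apply ($*$) at $z=x+t$. This gives an interval in $T$ of mass $\lambda/2$ on which $|a|\ge\lambda/2$ and $(l-\frac12)\lambda\le F<(l+\frac32)\lambda$. For fixed $\lambda$, a point belongs to at most two of these intervals. Summing over $l$,
\[
\mu(E_\lambda)\le C\mu\{z\in T:|a(z)|\ge\lambda/2\}.
\]
A point $x\in I$ that lies in no $E_\lambda$ satisfies $|a(x+t)|\le2|a(x)|$. Therefore
\[
\int_I\Phi(|a(x+t)|)d\mu\le\int_I\Phi(2|a|)d\mu+C\int_T\sum_{\lambda\le2|a|}\Phi(2\lambda)\,d\mu\le(1+2C)\int_T\Phi(4|a|)d\mu,
\]
where the last step uses $\Phi(u/2)\le\Phi(u)/2$. So (\ref{local}) holds in this case too.

Now sum (\ref{local}) over the intervals $I$ that meet $B$. The corresponding $T$ lie in $B^{|t|+7}$ and cover each point at most $C\tau$ times. Thus
\[
\int_B\Phi(|a(x+t)|)d\mu\le\int_{B^{|t|+7}}\Phi(C\tau^{2}|a|)d\mu .
\]
The constant does not depend on $\Phi$, so we may apply this to $\Phi(\cdot/\kappa)$ for any $\kappa>0$. $\blacksquare$

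\medskip
\textbf{Lemma 3.} \textit{Let $F$ be continuous. For every $\Phi$, every interval $B$, $0<h\le\delta/18$, $0<t\le2h$ and $|v|\le2h$,}
\[
\|\Delta_t^{2}F(\cdot+v)\|_B\le C\|a_h\|_{B^{\delta}}+C\|1\|_B\,e^{-\gamma\delta/(2h)} .
\]

Proof. Rescale so that $h=1$. Denote Fourier transforms by a tilde. The function $\tilde L(\zeta)=\tilde K(\zeta)\tilde K(-\zeta)$ is entire. By the Plancherel theorem and the Cauchy--Schwarz inequality it is integrable on each horizontal line. By the Riemann--Lebesgue lemma it tends to zero as $|\mathrm{Re}\,\zeta|\to\infty$, uniformly for $|\mathrm{Im}\,\zeta|\le1$.

Since $K$ is a probability density, the only real zero of $1-\tilde L$ is at the origin, and it has order exactly two. So for some $\gamma\in(0,1]$ there is no other zero in the strip $|\mathrm{Im}\,\zeta|\le\gamma$. In this strip
\[
\chi_t(\zeta)=\frac{2-2\cos t\zeta}{1-\tilde L(\zeta)}
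\]
is holomorphic and bounded, uniformly in $0<t\le2$. Let $\rho_t$ be the inverse Fourier transform of $\chi_t\tilde L$. Moving the contour to $\mathrm{Im}\,\zeta=\pm\gamma$ gives $|\rho_t(u)|\le Ce^{-\gamma|u|}$. Comparing transforms shows that $\Delta_t^{2}L=\rho_t*L-\rho_t$. Convolution with the bounded function $F$ gives $\Delta_t^{2}G=\rho_t*a$, that is,
\[
\Delta_t^{2}F(x+v)=\int\rho_t(u)\,a(x+v-u)du-\Delta_t^{2}a(x+v).
\]
Apply Lemma 2 to the three terms of $\Delta_t^{2}a$. Apply it also, with Minkowski's inequality, to the part of the integral with $|u|\le\delta/2$. All the neighborhoods involved lie in $B^{\delta}$, and $\int(3+|u|)^{2}e^{-\gamma|u|}du<\infty$. In the rest of the integral use $|a|\le1$. $\blacksquare$

\bigskip
\textbf{Proof of Theorem 2.}

(a) Choose $u$ with $S\subset[2u,1-2u]^{d}$ and let $B_j=B_j(u)$. For $|w|\le1$ we have $|F_{j,h}(x-h_jw)-F_j(x)|\le CN_{j,2h_j}(x)$, and the right side tends to zero uniformly. The integral of $F_{j,h}(x-h_jw)-F_j(x)$ against $K_j$ is $a_{j,h_j}(x)$. For small $h$, Taylor's formula therefore gives, uniformly on $\mathcal G\times\Psi_S$,
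\begin{equation}
\begin{split}
(m_{g,h}-m_g,\psi)={}&\sum_jE\big[g(Y)\partial_j\psi(U)\,(1_{B_j}a_{j,h_j})(X^{j})\big]\\
&+O\Big(\sum_jE\big[\bar g\,(1_{B_j}N_{j,2h_j}^{2})(X^{j})\big]\Big).
\end{split}
\label{bias}
\end{equation}

Fix a component and a compact interval $B\subset\Omega$, and put $z_n=\sqrt n\,1_Ba_{h_n}$. By (\ref{second}) and Minkowski's inequality, $\{z_n\}$ is uniformly integrable under (C1) and bounded in $L_2(\mu)$ under (C2). This is true for every $B$ and every kernel, in particular for the uniform kernel on $[-1,1]$. Apply Lemma 1 to that kernel, with $p_0=0$, and multiply by $\sqrt n$. Let $n\to\infty$, using (C0), and then $\delta\to0$, using uniform integrability and the uniform continuity of $F$. We obtain
\begin{equation}
\sqrt n\,\sup_{x\in B}N_{2h_n}(x)^{2}\to0.  \label{small}
\end{equation}
Hence the remainder in (\ref{bias}) is $o(n^{-1/2})$.

Return to the given kernel. By (\ref{flux}) and (\ref{small}), $\int_Iz_nd\mu\to0$ for every interval $I$. Approximation by step functions yields $\int\varphi z_nd\mu\to0$ for every bounded measurable $\varphi$ under (C1), and for every $\varphi\in L_2(\mu)$ under (C2). Conditioning on $X^{j}$, we get $E[\phi\,z_n(X^{j})]\to0$ for each $\phi\in\mathcal H_j$.

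This convergence is uniform, because $\mathcal H_j$ is totally bounded in $L_2(P)$. In case (M) use the Cauchy--Schwarz inequality. In case (D) the elements of $\mathcal H_j$ are bounded by one, and for any $\Lambda>0$
\[
|E[(\phi-\phi')z_n]|\le\Lambda E|\phi-\phi'|+2E\big[|z_n|1\{|z_n|>\Lambda\}\big].
\]
So (\ref{bias}) is $o(n^{-1/2})$ uniformly, and Theorem 1 gives (\ref{clt}).

(b) Only necessity remains. Let $h_n$ be admissible. By Theorem 1, the deterministic sequence $\sqrt n(m_{g,h}-m_g,\psi)$ is a difference of two sequences with centered normal limits. It is therefore bounded, and zero is its only possible limit point. Thus
\begin{equation}
\sqrt n(m_{g,h}-m_g,\psi)\to0  \label{null}
\end{equation}
for all the laws, $g$ and $\psi$ in the definition of admissibility.

\textit{Step 1, valid for any sign of $K$.} Take $X^{k}=F_k^{-1}(V)$, $k=1,\dots,d$, with a single uniform variable $V$. Then $U=(V,\dots,V)$. Fix $j$ and $B=B_j(u)$, and let $z_n$ be as above. Choose the response so that $E[g(Y)\mid X]=(1_B\varphi)(X^{j})$. In both cases a binary response allows any measurable $\varphi$ with values in $[0,1]$. In case (M) any $\varphi\in L_2(\mu)$ is also allowed.

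Take $\psi\in D(W)$ equal to the $j$th coordinate on $[u/2,1-u/2]^{d}$. For large $n$ the left side of (\ref{null}) is exactly $\int\varphi z_nd\mu$. So $z_n\to0$ weakly in $L_1(\mu)$ in case (D), and weakly in $L_2(\mu)$ in case (M). A weakly convergent sequence in $L_1(\mu)$ is uniformly integrable (Dunford--Pettis), and one in $L_2(\mu)$ is bounded. Consequently, for every compact interval $B\subset\Omega$,
\begin{equation}
\sup_n\sqrt n\,\|a_{h_n}\|_B<\infty.  \label{abound}
\end{equation}
Here $\Phi$ is the square in case (M). In case (D) it is some function, depending on $B$, of superlinear growth.

\textit{Step 2: condition (C0).} With the same law of $X$ and $B=B_j(u)$, take $\varphi=1$ and let $\psi$ be the square of the $j$th coordinate on $[u/2,1-u/2]^{d}$. For large $n$ the left side of (\ref{null}) is
\[
2\int Fz_nd\mu+\sqrt n\int_Bv_{h_n}d\mu,\qquad v_h(x)=\int(F_h(x-hw)-F(x))^{2}K(w)dw .
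\]
The first term tends to zero by Step 1, so the second does too.

Let $I$ be an interval of length at most $h/q$ and mass $p>0$, and let $x\in I$. Let $Z$ have density $K$ and be independent of $X^{j}$. The continuous function $F_h$ is the distribution function of $X^{j}-hZ$. So the set $\mathcal E=\{z:|F_h(z)-F(x)|\le p/4\}$ satisfies $\Pr(X^{j}-hZ\in\mathcal E)\le p/2$, and
\[
\Pr(X^{j}-hZ\in\mathcal E\mid X^{j}\in I)\le1/2 .
\]
For $x'\in I$ the laws of $x-hZ$ and $x'-hZ$ differ by at most $1/4$ on any set, by (\ref{q}). Hence $\Pr(x-hZ\notin\mathcal E)\ge1/4$, and $v_h(x)\ge p^{2}/64$.

Divide $B$ into $k=\lceil q|B|/h\rceil$ intervals $I$ of equal length. By convexity,
\[
\int_Bv_hd\mu\ge\frac1{64}\sum_I\mu(I)^{3}\ge\frac{\mu(B)^{3}}{64k^{2}} .
\]
The right side is of exact order $h^{2}$, which proves (C0).

\textit{Step 3: conditions (C1) and (C2).} Given a compact interval $B\subset\Omega$, choose $\delta$ with $B^{\delta}\subset\Omega$, and take $\Phi$ from (\ref{abound}) for $B^{\delta}$. By Lemma 3, for large $n$,
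\[
\sup_{0<t\le2h_n}\sqrt n\,\|\Delta_t^{2}F\|_B\le C+C\sqrt n\,e^{-\gamma\delta/(2h_n)} .
\]
This is bounded by (C0). For the finitely many remaining $n$ the functions are uniformly bounded. This gives (C1) in case (D) and (C2) in case (M). $\blacksquare$

\bigskip
\textbf{Verification of the Example.}

By (\ref{bias}), (\ref{flux}) and integration by parts,
\[
(m_{g,h}-m_g,\psi)=\int_{-\infty}^{0}\psi'(F)dJ_h+O\Big(\int N_{2h}^{2}d\mu\Big)=\psi'(1/2)J_h(0)+O\Big(\int N_{2h}^{2}d\mu\Big).
\]
The ratio $N_{2h}(x)/h^{\beta}$ is bounded and tends to zero for $x\ne0$. So the remainder is $o(h^{2\beta})$. For $h\le1/2$, a change of variables gives $J_h(0)=bh^{2\beta}$, where
\[
b=\frac{\beta^{2}}4\int_0^{\infty}\!\!\int_0^{\infty}A(u+v)(uv)^{\beta-1}du\,dv>0 .
\]
Theorem 1 supplies the $O_p(n^{-1/2})$ term. The response $1\{X\le0\}$ turns this into an example for the conditional mean. $\blacksquare$

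\bigskip
\textbf{Proof of Theorem 3.}

(a) We have $\sqrt n=(c/h_n)^{s}$ and $h_{n+1}/h_n\to1$. If $t\le2h_n$, then $\sqrt n\le(2c/t)^{s}$. Conversely, every small $t$ lies in some $(2h_{n+1},2h_n]$, and then $t^{-s}\le C\sqrt n$. So (C0)--(C2) are equivalent to the stated conditions, and Theorem 2 applies.

Now let the sequence be admissible with $s>1$. By (\ref{abound}) and Lemma 3 with $\Phi(u)=u$, we have $\int_B|\Delta_t^{2}F(x\pm t)|d\mu(x)\le Ct^{s}$ for small $t$. Also
\[
\frac{N_{2t}(x)}{2t}-\frac{N_t(x)}t=\frac{\Delta_t^{2}F(x+t)-\Delta_t^{2}F(x-t)}{2t}.
\]
The $L_1$ norms on $B$ of these differences are summable over $t=2^{-k}$. So $2^{k}N_{2^{-k}}(x)$ has a finite limit for $\mu$-almost every $x\in\Omega$. On the other hand, $N_t(x)/t\to\infty$ almost everywhere with respect to the singular part of $\mu$ (Rudin, 1987, Theorem 7.15). As $\mu(\Omega)=1$, the singular part is zero.

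(b) Here $s<1$ and (C0) holds. Sufficiency follows from $|\Delta_t^{2}F|\le N_t$ and Theorem 2(a). For necessity we iterate over scales, as in Bernstein's inverse theorem of approximation theory.

Let $0<t\le h$. For each $x$, let $I$ be the interval $[lt,(l+1)t)$ that contains $x$, and put $p(x)=\mu(I)$. Suppose $p(x)>0$. Under $\mu$ conditioned on $I$, $F$ is uniform on an interval of length $p(x)$. So its mean distance from any constant is at least $p(x)/4$. For $z\in I$, the formula for $G_h'$ gives
\[
|F(z)-G_h(x)|\le|a_h(z)|+\|L\|_\infty(t/h)N_{3h}(x).
\]
Thus
\begin{equation}
p(x)\le\frac4{\mu(I)}\int_I|a_h|d\mu+4\|L\|_\infty\frac th\,N_{3h}(x).  \label{cell}
\end{equation}
Apply the inequality $p\Phi(p'/\kappa)\le p\Phi(p/\kappa)+p'\Phi(p'/\kappa)$ to the masses $p,p'$ of adjacent intervals. It gives $\|p(\cdot\pm t)\|_B\le2\|p\|_{B^{2t}}$. Since $N_t(x)\le p(x-t)+p(x)+p(x+t)$, we get $\|N_t\|_B\le5\|p\|_{B^{2t}}$. By (\ref{cell}) and Jensen's inequality, for every interval $B$,
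\begin{equation}
\|N_t\|_B\le20\|a_h\|_{B^{3t}}+20\|L\|_\infty\frac th\,\|N_{3h}\|_{B^{3t}}.  \label{bern}
\end{equation}

Fix a compact interval $B$ and $\delta$ with $B^{\delta}\subset\Omega$. By (\ref{abound}), which holds for any kernel, $\|a_{h_n}\|_{B^{\delta}}\le Ch_n^{s}$ for the appropriate $\Phi$. Choose $\theta\in(0,1/6]$ with $120\|L\|_\infty\theta^{1-s}\le1/2$. Put $t_k=t_0\theta^{k}$, where $t_0\le\delta$ is so small that each interval $[t_{k-1}/6,t_{k-1}/3]$, $k\ge1$, contains some $h_n$. Let $B_k\subset B^{\delta}$ be the neighborhood of $B$ of radius $3\sum_{i>k}t_i$, and put $\omega_k=t_k^{-s}\|N_{t_k}\|_{B_k}$. Inequality (\ref{bern}) on $B_k$, with $t=t_k$ and this $h_n$, gives
\[
\omega_k\le C\theta^{-s}+\omega_{k-1}/2 .
\]
So $\omega_k$ is bounded. Since $N_t$ increases with $t$, $\sup_{0<t\le1}t^{-s}\|N_t\|_B<\infty$. $\blacksquare$

\bigskip
\textbf{Proof of Theorem 4.}

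Fix a component. Let $\mu_n$ be its empirical measure, whose atoms almost surely have mass $1/n$. Let $\hat a_h,\hat J_h,\hat N_t$ be the functions $a_h,J_h,N_t$ of $\mu_n$. The identity preceding (\ref{second}), applied to $\mu_n$, shows that the $i$th bracket in $\Gamma_j(h)$ equals $\hat a_h(X_i^{j})$.

(a) Choose $\varepsilon<u_1<u_2<u_3<1/2$ with $S\subset[u_3,1-u_3]^{d}$. Put $B'=B(u_1)$ and $B=B(u_2)$, so that $B$ lies in the interior of $B'$. With probability tending to one, every $i$ with $X_i^{j}\in B'$ enters $\Gamma_j$. We work on this event, which depends only on the $j$th components. On it, $n\int_{B'}\hat a_{\hat h}^{2}d\mu_n\le1$. Let $B^{\delta}\subset B'$ and $3b_n\le\delta$. Lemma 1 and the Cauchy--Schwarz inequality give
\[
\sqrt n\sup_B\hat N_{2\hat h}^{2}\le C\Big(n^{-3/2}+\sup_x\mu_n[x-\delta,x+\delta]^{1/2}+\sqrt n\,b_n^{2}/\delta^{2}\Big).
\]
Letting $n\to\infty$ and then $\delta\to0$, we obtain
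\begin{equation}
\sqrt n\sup_B\hat N_{2\hat h}^{2}\to_p0.  \label{esmall}
\end{equation}

Put $z_{ij}=\sqrt n\,(1_B\hat a_{\hat h})(X_i^{j})$, so that $n^{-1}\sum_iz_{ij}^{2}\le1$, and define
\[
\Lambda_{nj}(\phi)=\frac1n\sum_i\phi(X_i,Y_i)z_{ij}.\qquad\text{Then }|\Lambda_{nj}(\phi)|\le(P_n\phi^{2})^{1/2}.
\]
Expand $\psi$ in (\ref{est}) around $\hat U_i$. We have $|\hat F_j(X_i^{j}-\hat h_jw_j)-\hat U_i^{j}|\le\hat N_{2\hat h}(X_i^{j})$. With probability tending to one, only observations with every component in its interval $B$ contribute. By (\ref{esmall}) the second order terms are $o_p(n^{-1/2})$. In the first order terms we may replace $\partial_j\psi(\hat U_i)$ by $\partial_j\psi(U_i)$, by the Cauchy--Schwarz inequality. Therefore, uniformly,
\[
\sqrt n\Big((\hat m_g,\psi)-\frac1n\sum_ig(Y_i)\psi(\hat U_i)\Big)=\sum_j\Lambda_{nj}\big(g\,\partial_j\psi(U)\big)+o_p(1).
\]

By (\ref{rank}) it is enough to show that $\Lambda_{nj}\to_p0$ uniformly on $\mathcal H_j$. This class has finite $L_2(P)$ bracketing numbers. By the bound on $\Lambda_{nj}$ and the law of large numbers, it suffices to prove $\Lambda_{nj}(\phi)\to_p0$ for a set of $\phi$ whose span is dense in $L_2(P)$. The following two kinds of function form such a set.

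First, let $\phi$ be bounded with $E[\phi\mid X^{j}]=0$. The $z_{ij}$ depend only on $X_1^{j},\dots,X_n^{j}$. Given these, $\Lambda_{nj}(\phi)$ has mean zero and variance at most $\|\phi\|_\infty^{2}/n$.

Second, let $\phi=1\{X^{j}\le x\}$. Almost surely no observation is an endpoint of $B$. By (\ref{flux}), $|\Lambda_{nj}(\phi)|\le2\sqrt n\sup_B\hat J_{\hat h}$, which tends to zero in probability by (\ref{esmall}).

(b) Let $B=B(\varepsilon/2)$. With probability tending to one, $\Gamma_j(h)\le\sum_i(1_B\hat a_h^{2})(X_i^{j})$ for all $h$. For deterministic $h$ and given $X_i^{j}=x$, the variable $\hat a_h(x)$ has mean $(1-1/n)a_h(x)$ and variance at most $N_{2h}(x)/n$. Hence
\[
E\sum_i(1_B\hat a_h^{2})(X_i^{j})\le n\int_Ba_h^{2}d\mu+\sup_xN_{2h}(x).
\]
By Theorem 3(a) and (\ref{second}), $\alpha>1/4$ and $\int_Ba_h^{2}d\mu\le Ch^{1/\alpha}$ for $h\le1/2$. Fix $\kappa>0$. For large $n$ the grid in (\ref{rule}) has a point $h\in(\kappa n^{-\alpha}/2,\kappa n^{-\alpha}]$, and $\hat h_j<h$ implies $\Gamma_j(h)>1$. Markov's inequality gives
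\[
\limsup_n\Pr(\hat h_j\le\kappa n^{-\alpha}/2)\le C\kappa^{1/\alpha}.
\]
Since $\kappa$ is arbitrary, $n^{-\alpha}/\hat h_j=O_p(1)$. $\blacksquare$

\end{document}
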